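# Optimal Switching Regret for Online Convex Optimization on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching regret adds up the static regrets on the segments of an unknown partition of time. We ask what happens when rounds have several coordinates, such as time and position, so that they form a $k$-dimensional lattice and the segments are boxes. Existing methods then pay, for every box, a price that grows with the horizon $T$. The segment tree removes this price on the line, but partitions in three or more dimensions need not be hierarchical. We prove that, for every fixed $k$, an unknown partition still costs only a constant factor. For exp-concave and strongly convex functions, we obtain regret $O(\sum_I\log(2|I|))$ in polynomial time, using an entropy attached to the corners of a fractional tiling. For general convex functions, we obtain $O(\sum_I\sqrt{|I|})$ in polylogarithmic time per round. Both bounds hold even if segments with negative regret are discarded. The second follows from an inequality that interpolates tightly between switching regret and strongly adaptive regret, and that appears to be new even on the line.

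## 1. Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $\mathbf x_t$ of a compact convex set $\mathcal X\subseteq\mathbb R^d$, observes a convex function $f_t$, and pays $f_t(\mathbf x_t)$. Static regret compares the total payment over $T$ rounds with that of the best fixed point. It can be kept to $O(\sqrt T)$ for convex functions (Zinkevich, 2003), and to $O(\log T)$ for exp-concave or strongly convex functions (Hazan et al., 2007). When the environment changes, one wants to compete with different points on different sets of rounds. This paper studies which sets can be allowed without losing these rates.

### 1.1. Switching Regret on a Line and on a Lattice

Adaptive algorithms bound the static regret on every time interval, with an overhead logarithmic in $T$ (Hazan & Seshadhri, 2009; Daniely et al., 2015; Jun et al., 2017). Switching regret asks only for the sum of these regrets over a partition of time. For this sum, RESET (Pasteris et al., 2024) attains $O(\sum_I\sqrt{|I|})$ on convex functions. IRESET (Yang et al., 2026) attains $O(\sum_I\log^2(2|I|))$ on exp-concave and strongly convex functions, up to factors in $\log\log T$. With linear time per round, exponential weights with a prior on segment lengths gives $O(\sum_I\log(2|I|))$ (Willems, 1996; Koolen & de Rooij, 2013). Wang et al. (2026) convert switching guarantees into dynamic regret bounds.

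In these results a change affects everything at once. Now consider an array of sensors observed over time, where each regime occupies a block of sensors for a period. The rounds have three coordinates, and the regimes are boxes.

Formally, let $\Lambda=\prod_{i=1}^k\{0,\dots,n_i-1\}$ be a known lattice with $T$ sites. In round $t$, the adversary reveals a site $p_t$ not visited before, the learner picks $\mathbf x_t$, and $f_t$ is revealed. A *box* is a product of nonempty integer intervals inside $\Lambda$, and its regret is

$$\mathrm{REG}(B)=\sum_{t:\,p_t\in B}f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t:\,p_t\in B}f_t(\mathbf x).$$

A *segmentation* $\mathcal S$ is any partition of $\Lambda$ into boxes. We define

$$\text{SW-REG}(\mathcal S)=\sum_{I\in\mathcal S}\mathrm{REG}(I),\qquad \text{SW-REG}^+(\mathcal S)=\sum_{I\in\mathcal S}\max\{\mathrm{REG}(I),0\}.$$

For $k=1$, with sites visited in order, the first quantity is the usual switching regret. The second is stronger, since a gain on one segment cannot offset a loss on another.

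**Existing approaches.** There are at most $T^2$ boxes, so one can assign a sleeping expert to each (Freund et al., 1997; Gaillard et al., 2014; Blum & Lykouris, 2020). Aggregation then costs $O(\sqrt{|I|\log T})$ per segment for convex functions and $O(\log T)$ for exp-concave functions. The closest work is that of Chatterjee & Goswami (2022), who use this lattice protocol for regression with squared loss. Their dyadic sleeping experts run in near-linear total time and pay a power of $\log T$ per box. Mattern (2023) competes with the partitions of a fixed hierarchy. The benchmark for all these methods is the following.

**Theorem 1.** *Let $\mathcal X=[-1,1]$. Even a learner that is told $\mathcal S$ can be forced to incur switching regret $\Omega(\sum_{I\in\mathcal S}\sqrt{|I|})$ with linear losses, and $\Omega(\sum_{I\in\mathcal S}\log(2|I|))$ with squared losses.*

**Remark.** This is the segment-by-segment lower bound of Pasteris et al. (2024) and Yang et al. (2026), and it does not depend on the geometry. Our question is whether an efficient learner can match it without knowing $\mathcal S$.

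### 1.2. Technical Challenges and Our Contributions

There are two obstacles.

- **Algorithm design:** RESET and IRESET refine a segmentation into the leaves of a tree. For $k\ge3$, even a first cut may be unavailable. The boxes $\ast01$, $1{\ast}0$, $01\ast$, $000$ and $111$ partition $\{0,1\}^3$, and every axis-parallel cut splits one of them. Some partitions into $K$ boxes in three dimensions need $\Omega(K^{4/3})$ cells in any hierarchical refinement (Hershberger et al., 2005).
- **Theoretical analysis:** A small box cannot afford the $\log T$ bits that name its position. For convex functions, even a union bound over its aspect ratio costs an unbounded factor. The analysis must use the fact that the boxes fit together.

We make two contributions.

- Our first algorithm, CORNER, optimizes over fractional tilings. An inclusion–exclusion identity at the corners yields a regularizer that is as convex as the entropy at each site, yet charges each box only the logarithm of its own size (Theorem 2).
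- Our second algorithm, FOREST, keeps a separate tree for each dyadic shape. A parity argument shows that the tiles of one shape are cheap to locate, even when the whole tiling is not hierarchical. We obtain a tight bound on the regret of every subfamily of a segmentation (Theorems 3 and 4).

The table lists the cost per segment. Our bounds hold for $\text{SW-REG}^+$.

| Functions | Sleeping experts | This paper | Our time per round |
|---|---|---|---|
| convex | $\sqrt{\lvert I\rvert\log T}$ | $\sqrt{\lvert I\rvert}$ | $\mathrm{polylog}(T)$ |
| exp-concave | $d\log(2\lvert I\rvert)+\log T$ | $d\log(2\lvert I\rvert)$ | $\mathrm{poly}(T)$ |
| strongly convex | $\log T$ | $\log(2\lvert I\rvert)$ | $\mathrm{poly}(T)$ |

**Organization.** Section 2 gives the assumptions and notation. Section 3 presents the algorithms and their two key arguments, and Section 4 concludes. The remaining proofs are in the appendix.

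## 2. Preliminaries

Throughout, $k$ is fixed and $O(\cdot)$ hides constants depending only on $k$. Running times count arithmetic operations, including $\exp$ and $\ln$, and calls to the expert-algorithm and the losses.

### 2.1. Assumptions

**Assumption 1.** *Every $f_t$ is convex, and $\|\nabla f_t(\mathbf x)\|\le G$ on $\mathcal X$.*

**Assumption 2.** *The set $\mathcal X$ has diameter at most $D$.*

A function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. It is *$\lambda$-strongly convex* if $f-\frac\lambda2\|\cdot\|^2$ is convex. Our experts run online gradient descent (OGD) or the online Newton step (ONS).

**Lemma 1** (Hazan et al., 2007; Hazan, 2016). *Under Assumptions 1 and 2, the static regret over at most $m$ rounds is at most $\rho(m)$, where*

- *$\rho(m)=\frac32GD\sqrt m$ for OGD on convex functions;*
- *$\rho(m)=\frac{G^2}{2\lambda}(1+\ln m)$ for OGD on $\lambda$-strongly convex functions;*
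- *$\rho(m)=O((\frac1\alpha+GD)\,d\log(2m))$ for ONS on $\alpha$-exp-concave functions.*

Put $\beta=\min\{\alpha,1/(GD)\}$ in the exp-concave case and $\beta=\lambda/(2G^2)$ in the strongly convex case. Under Assumption 1, a $\lambda$-strongly convex function is $\lambda/G^2$-exp-concave (Zhang et al., 2018), and its domain has diameter at most $2G/\lambda$. In both cases, therefore,

$$f_t\text{ is }\beta\text{-exp-concave},\qquad \beta\,|f_t(\mathbf x)-f_t(\mathbf x')|\le1\quad\text{for all }\mathbf x,\mathbf x'\in\mathcal X.\tag{1}$$

The expert of a box $B$ runs only in the rounds with $p_t\in B$. Its decision is denoted by $\mathbf x_{t,B}$.

### 2.2. Boxes: Notations, Definitions and Proposition

**Dyadic boxes.** For $a\in\mathbb Z_{\ge0}^k$, a *dyadic box of shape $a$* is a product of intervals $[j_i2^{a_i},(j_i+1)2^{a_i})$ with integers $j_i$. For any family $\mathcal A$ of boxes, write

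$$\phi(\mathcal A)=\sum_{B\in\mathcal A}\sqrt{|B|}.$$

An interval splits into dyadic intervals with at most two of each length. Taking products splits a box $I$ into $O(\log^k(2|I|))$ *dyadic pieces*. Since $2/(1-2^{-1/2})<7$, the square roots of their sizes sum to at most $7^k\sqrt{|I|}$.

**Fractional tilings.** A *tile* $e$ is a box $B_e$ with a label, either *on* or *off*. We write $e\ni p$ when $p\in B_e$. The polytope of fractional tilings is

$$\mathcal Y=\Big\{y\ge0:\ \sum_{e\ni p}y_e=1\text{ for all }p\in\Lambda\Big\}.$$

Thus $y|_p=(y_e)_{e\ni p}$ is a probability vector. We write $y_B$ for the weight of the tile $(B,\text{on})$.

**Corners.** For $B=\prod_i[l_i,r_i)$ and $c\in\Lambda$, let

$$\sigma(B,c)=\prod_{i=1}^k\big(\mathbf 1[c_i=l_i]-\mathbf 1[c_i=r_i]\big).$$

We call $c$ a positive or negative corner of $B$ when $\sigma(B,c)$ is $1$ or $-1$. With $\le$ denoting the coordinatewise order,

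$$\mathbf 1[p\in B]=\sum_{c\le p}\sigma(B,c).\tag{2}$$

Let $E_c^\pm$ be the set of tiles with $\sigma(B_e,c)=\pm1$, and put $Y_c^\pm=\sum_{e\in E_c^\pm}y_e$.

**Proposition 1.** *If $y\in\mathcal Y$, then $Y_0^+=1$, $Y_0^-=0$, and $Y_c^+=Y_c^-$ for every other $c\in\Lambda$.*

*Proof.* By (2), $\sum_{c\le p}(Y_c^+-Y_c^-)=1$ for every $p\in\Lambda$. By induction along the order, the summand is $1$ at the origin and $0$ elsewhere. The origin is never a negative corner. ∎

**Remark.** Counting corners is a classical device in tiling problems (Wagon, 1987). We will apply it to entropies.

## 3. Our Approach

We first treat exp-concave and strongly convex functions, and then general convex functions.

### 3.1. Regularizing at the Corners

For a tile $e$ with side lengths $m_1,\dots,m_k$, let $\pi_e=2^{-k}\prod_i\frac1{m_i(m_i+1)}$. The *corner entropy* is

$$\Psi(y)=\sum_{c\in\Lambda}\ \sum_{e\in E_c^+}y_e\ln\frac{y_e}{\pi_eY_c^+},$$

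where terms with $y_e=0$ vanish. CORNER follows the regularized leader with this regularizer.

**Algorithm 1: CORNER**

Set $\Theta_B=0$ for every box $B$. In round $t$:

1. Find $y\in\mathcal Y$ that minimizes $\Psi(y)-\sum_By_B\Theta_B$ to within $1/(8T^2)$.
2. Receive $p_t$ and play $\mathbf x_t=\sum_{B\ni p_t}y_B\mathbf x_{t,B}\big/\sum_{B\ni p_t}y_B$. If the denominator is zero, play any point.
3. For each $B\ni p_t$, add $\theta_{t,B}=\beta(f_t(\mathbf x_t)-f_t(\mathbf x_{t,B}))$ to $\Theta_B$ and update the expert of $B$.

**Theorem 2.** *Under Assumptions 1 and 2, let the functions be $\alpha$-exp-concave or $\lambda$-strongly convex. CORNER takes $\mathrm{poly}(T)$ time per round. For every segmentation $\mathcal S$ and every $\mathcal A\subseteq\mathcal S$,*

$$\sum_{I\in\mathcal A}\mathrm{REG}(I)\le\sum_{I\in\mathcal A}\rho(|I|)+\frac1\beta\Big(1+2^k\sum_{I\in\mathcal S}\ln(2^k|I|)\Big).$$

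*In particular, $\text{SW-REG}^+(\mathcal S)$ is $O\big((\frac1\alpha+GD)\,d\sum_I\log(2|I|)\big)$ in the first case and $O\big(\frac{G^2}\lambda\sum_I\log(2|I|)\big)$ in the second.*

**Remark.** The dependence on the segment sizes matches Theorem 1. Every box belongs to a segmentation with at most $2k+1$ members, so we also retain the sleeping-experts guarantee $\mathrm{REG}(B)\le\rho(|B|)+O(\beta^{-1}\log(2T))$.

For $k=1$, exact minimization gives exponential weights with a prior on segment lengths. The off tiles implement the usual abstention device (Freund et al., 1997; Adamskiy et al., 2016). Conditional entropies are familiar regularizers on trees (Hoda et al., 2010), and convex entropies on relaxed polytopes are familiar in graphical models (Wainwright et al., 2005). Our new ingredient is part (ii) of the next lemma, which needs no tree.

### 3.2. Analysis of the Corner Entropy

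**Lemma 2.** *On $\mathcal Y$, the following hold.*

*(i) $0\le\Psi(y)\le2^k\sum_ey_e\ln(2^k|B_e|)$.*

*(ii) For every site $p$, the function $\Psi(y)-\sum_{e\ni p}y_e\ln y_e$ is convex.*

*Proof.* (i) A tile in $E_c^+$ is determined by its label, its side lengths, and the even-sized set of coordinates in which $c_i=r_i$. Since $\sum_{m\ge1}\frac1{m(m+1)}=1$,

$$\sum_{e\in E_c^+}\pi_e\le2\cdot2^{k-1}\cdot2^{-k}=1.$$

By the log-sum inequality, each corner contributes a nonnegative amount to $\Psi$. For the upper bound, use $y_e\le Y_c^+$ and $1/\pi_e\le(2^k|B_e|)^2$, and note that a box has at most $2^{k-1}$ positive corners.

(ii) Define

$$H_c^\pm(y)=\sum_{e\in E_c^\pm}y_e\ln\frac{y_e}{Y_c^\pm}=\sum_{e\in E_c^\pm}y_e\ln y_e-Y_c^\pm\ln Y_c^\pm.$$

These functions are convex, because $u\ln(u/v)$ is jointly convex. By Proposition 1, $Y_c^+\ln Y_c^+=Y_c^-\ln Y_c^-$ at every $c$, including the origin. Hence (2) gives

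$$\sum_{e\ni p}y_e\ln y_e=\sum_{c\le p}\sum_e\sigma(B_e,c)\,y_e\ln y_e=\sum_{c\le p}(H_c^+-H_c^-).$$

Now $\Psi$ is $\sum_cH_c^+$ plus a linear function. Subtracting,

$$\Psi(y)-\sum_{e\ni p}y_e\ln y_e=\sum_{c\not\le p}H_c^++\sum_{c\le p}H_c^-+\text{a linear function},$$

which is convex. ∎

Part (ii) lets us analyze each round as one step of exponential weights on the tiles covering $p_t$. This gives the following bound on the meta-regret.

**Lemma 3.** *After the last round, $\sum_By_B\Theta_B\le\Psi(y)+1$ for every $y\in\mathcal Y$.*

Theorem 2 follows by taking $y$ to be the segmentation itself (Appendix A.3).

### 3.3. A Fast Strategy for General Convex Functions

Here we assume $n_i=2^{\nu_i}$ for integers $\nu_i$. Appendix A.4 removes this assumption.

For each shape $a\le\nu$, define a tree $\mathcal T_a$. Its vertices of height $j$, for $0\le j\le\max_i(\nu_i-a_i)$, are the dyadic boxes of shape $(\min\{a_i+j,\nu_i\})_i$, ordered by inclusion. The leaves have shape $a$, the root is $\Lambda$, and each vertex has at most $2^k$ children.

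Let $\mathcal L$ be the set of powers of two in $[1,8\log_2(2T)]$. For each $L\in\mathcal L$, we keep a copy of $\mathcal T_a$ with learning rate

$$\eta_{a,L}=\min\Big\{\tfrac12,\sqrt{L\,2^{-\|a\|_1}}\Big\}.$$

Each leaf $B$ of this copy stores a number $W_{B,L}$, initially $1$. Define

$$Z_v=\begin{cases}\frac12+\frac12W_{v,L}&\text{if }v\text{ is a leaf},\\[2pt] \frac12+\frac12\prod_{v'\text{ child of }v}Z_{v'}&\text{otherwise},\end{cases}\qquad Z_{a,L}=1-2^{-L}+2^{-L}Z_{\rm root}.\tag{3}$$

The weight of a leaf is

$$q_{B,L}=\frac{\partial\ln Z_{a,L}}{\partial\ln W_{B,L}}=\frac{2^{-L}Z_{\rm root}}{Z_{a,L}}\prod_{v\supseteq B}\Big(1-\frac1{2Z_v}\Big)>0.$$

**Algorithm 2: FOREST**

In round $t$, receive $p_t$ and let $B$ range over the dyadic boxes containing it, one of each shape.

1. Put $w_B=\sum_{L\in\mathcal L}2^{L/2}q_{B,L}$ and play $\mathbf x_t=\sum_Bw_B\mathbf x_{t,B}\big/\sum_Bw_B$.
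2. Compute $r_{t,B}=(f_t(\mathbf x_t)-f_t(\mathbf x_{t,B}))/(GD)$.
3. For every $L$, multiply $W_{B,L}$ by $1+\eta_{a,L}r_{t,B}$, where $a$ is the shape of $B$. Recompute (3) along the path to the root.
4. Update the OGD expert of $B$.

The recursion (3) is a form of context-tree weighting (Willems et al., 1995), and step 3 is the Prod update (Cesa-Bianchi et al., 2007). We combine the trees by adding their weights, in the spirit of Cutkosky (2019).

**Theorem 3.** *Under Assumptions 1 and 2, FOREST uses $O(\log^kT)$ expert updates and $O(\log^{k+1}T\log\log T)$ further operations per round. For every segmentation $\mathcal S$ and every nonempty $\mathcal A\subseteq\mathcal S$,*

$$\sum_{I\in\mathcal A}\mathrm{REG}(I)=O\left(GD\,\phi(\mathcal A)\sqrt{\log\frac{2\phi(\mathcal S)}{\phi(\mathcal A)}}\right).$$

**Remark.** Taking $\mathcal A$ to be the segments with positive regret gives

$$\text{SW-REG}^+(\mathcal S)=O\Big(GD\sum_{I\in\mathcal S}\sqrt{|I|}\Big).$$

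Taking a single box, in a segmentation with at most $2k+1$ members, gives

$$\mathrm{REG}(B)=O\Big(GD\sqrt{|B|\log(2T/|B|)}\Big).$$

FOREST is therefore strongly adaptive as well as optimal for switching regret. Pasteris et al. (2024) point out that RESET comes with no such guarantee on individual segments.

The next result shows that the logarithm in Theorem 3 is needed across the range between these two cases.

**Theorem 4.** *For every $C$ there is a $\kappa_0$ with the following property. Let $\mathcal X=[-1,1]$, and consider a deterministic learner whose static regret is at most $C\sqrt T$ on all linear losses with $G=1$. Let $\mathcal S$ have $K$ segments of the same even size $m$. If an integer $K'\ge1$ satisfies $\kappa_0\le K/K'\le e^m$, then the adversary can force regret at least $\lfloor\frac1{16}\sqrt{m\ln(K/K')}\rfloor$ on each of $K'$ segments.*

In the proof of Theorem 3, a set of leaves is charged for its ancestors. A single leaf can have about $\log T$ ancestors, so we must show that other boxes can pay for them. For a partition $\mathcal P$ of $\Lambda$ into dyadic boxes, let $N_a(L)$ count the vertices of $\mathcal T_a$ that have height greater than $L$ and contain a member of $\mathcal P$ of shape $a$.

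**Proposition 2.** *Write $b$ for the shape of $B$, and $(\cdot)_+$ for the coordinatewise positive part. For every integer $L\ge0$,*

$$N_a(L)\le k\sum_{B\in\mathcal P}2^{-\|(a-b)_+\|_1}\min\big\{1,2^{\|a-b\|_1-L}\big\}.$$

*Proof.* Let $\Gamma=\prod_i\Gamma_i$, where the $\Gamma_i$ are independent uniformly random residue classes modulo $2^{a_i}$. A dyadic box $B=\prod_iB_i$ of shape $b$ meets $\Gamma$ with probability $2^{-\|(a-b)_+\|_1}$. When it does, $|B_i\cap\Gamma_i|=2^{u_i}$, where $u_i=(b_i-a_i)_+$.

Fix a vertex $Q=\prod_iQ_i$ of height $j\ge1$ that contains a member $B^*\in\mathcal P$ of shape $a$. Let $J=\{i:a_i+j\le\nu_i\}$, which is nonempty. Call $B\in\mathcal P$ *inner* if $B_i\subsetneq Q_i$ for every $i\in J$. An inner box has $u_i<j$ for $i\in J$. It also lies in $Q$, since $Q_i$ is the whole axis for $i\notin J$. The box $B^*$ is inner.

We claim that, for some $i\in J$, the sides $B_i$ of the inner boxes that meet $\Gamma$ cover $Q_i\cap\Gamma_i$.

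Suppose not, and choose an uncovered $z_i\in Q_i\cap\Gamma_i$ for each $i\in J$. Let $s$ be the unique point of $B^*\cap\Gamma$, so that $z_i\ne s_i$. Consider

$$X=\prod_{i\in J}\{s_i,z_i\}\times\prod_{i\notin J}\{s_i\}\ \subseteq\ Q\cap\Gamma.$$

An inner box can meet $X$ only in $s$, so the inner boxes cover exactly one point of $X$. Any other member of $\mathcal P$ that meets $X$ has $B_i\supseteq Q_i$ for some $i\in J$, because intersecting dyadic intervals are nested. It therefore covers an even number of points of $X$. Thus $|X|$ is odd, which contradicts $|X|=2^{|J|}$.

Since $|Q_i\cap\Gamma_i|=2^j$ for $i\in J$, taking expectations in the claim gives

$$1\le\sum_{B\in\mathcal P,\ B\subseteq Q}2^{-\|(a-b)_+\|_1}\sum_{i:\,u_i<j}2^{u_i-j}.$$

Sum this over the vertices counted by $N_a(L)$. Each $B$ lies in at most one vertex of each height, and

$$\sum_{j>\max\{L,u_i\}}2^{u_i-j}=\min\{1,2^{u_i-L}\}.$$

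The bound follows because $u_i\le\|a-b\|_1$. ∎

**Remark.** Alon et al. (2002) used a related parity argument to bound the number of proper boxes in a partition.

Proposition 2 also gives a fast algorithm for the other two function classes. Its bound is weaker than Theorem 2 but still independent of $T$. For $k=1$ it is the rate of IRESET.

**Corollary 1.** *In the setting of Theorem 2, run FOREST with the corresponding experts, $\mathcal L=\{1\}$, $\eta_{a,1}=1$ and $r_{t,B}=e^{\theta_{t,B}}-1$. Then $\text{SW-REG}^+(\mathcal S)=O(\frac d\beta\sum_I\log^{2k}(2|I|))$. The factor $d$ is absent for strongly convex functions.*

## 4. Conclusion

On a lattice of any fixed dimension, an efficient learner can match the regret rate of one that knows the partition into boxes. This requires neither a hierarchical partition nor cancellation between segments.

Two limitations remain. Our constants grow exponentially with $k$, and we have not shown that they must. Also, CORNER solves a convex program in every round, and we have not obtained its bound at the cost of FOREST.

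## A. Proofs

### A.1. Proof of Theorem 1

Use independent randomness on different segments, and consider a segment of size $m$.

For losses $\xi_tx$ with fair signs $\xi_t$, the expected regret is $\mathbb E|\sum_t\xi_t|\ge\sqrt{m/2}$ by Khintchine's inequality.

For losses $(x-\xi_t)^2$, draw $\mu$ uniformly from $[0,1]$ and let the $\xi_t$ be independent Bernoulli variables with mean $\mu$. After $i$ observations, the expected posterior variance of $\mu$ is $\frac1{6(i+2)}$. The expected regret against $\mu$ is therefore at least

$$\sum_{i=0}^{m-1}\frac1{6(i+2)}\ge\frac16\ln\Big(1+\frac m2\Big).$$

Summing over the segments proves both bounds. ∎

### A.2. Proof of Lemma 3

Let $F_t(y)=\Psi(y)-\sum_By_B\Theta_B$, with $\Theta_B$ taken after round $t$. Fix a round $t$, write $p=p_t$, and let $y^*$ minimize the continuous function $F_{t-1}$ on $\mathcal Y$. We first show that

$$F_{t-1}(y)\ge F_{t-1}(y^*)+\mathrm{KL}(y|_p\,\|\,y^*|_p)\qquad\text{for all }y\in\mathcal Y.\tag{4}$$

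Put $h(y)=\sum_{e\ni p}y_e\ln y_e$. By Lemma 2(ii), $g=F_{t-1}-h$ is convex. For $0<\epsilon<1$, the minimality of $y^*$ and the convexity of $g$ give

$$0\le g(y)-g(y^*)+\frac{h(y^*+\epsilon(y-y^*))-h(y^*)}\epsilon.$$

Let $\epsilon\to0$. If some $e\ni p$ had $y_e^*=0<y_e$, the quotient would tend to $-\infty$, which is impossible. Both vectors sum to one at $p$, so the limit is $\sum_{e\ni p}(y_e-y_e^*)\ln y_e^*$, where tiles with $y_e=y^*_e=0$ are omitted. Adding $h(y)-h(y^*)$ and rearranging gives (4).

Next, extend $\theta_{t,B}$ to the tiles covering $p$ by assigning $0$ to the off tiles. The variational formula for relative entropy, followed by $\ln z\le z-1$, gives

$$\sum_{B\ni p}y_B\theta_{t,B}-\mathrm{KL}(y|_p\,\|\,y^*|_p)\le\sum_{B\ni p}y_B^*\big(e^{\theta_{t,B}}-1\big).$$

Together with (4), this yields

$$\min F_t\ge\min F_{t-1}-\sum_{B\ni p}y_B^*\big(e^{\theta_{t,B}}-1\big).\tag{5}$$

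Let $\tilde y$ be the approximate minimizer used by the algorithm. By exp-concavity and the choice of $\mathbf x_t$,

$$\sum_{B\ni p}\tilde y_B\big(e^{\theta_{t,B}}-1\big)\le0.$$

By (4) and Pinsker's inequality, $\tilde y|_p$ and $y^*|_p$ are within $1/(2T)$ in $\ell_1$ distance. By (1), $|e^{\theta_{t,B}}-1|\le2$. The sum in (5) is thus at most $1/T$. Since $\min F_0\ge0$ by Lemma 2(i), we get $\min F_T\ge-1$. ∎

### A.3. Proof of Theorem 2

Let $y$ give weight one to $(I,\text{on})$ for $I\in\mathcal A$, weight one to $(I,\text{off})$ for $I\in\mathcal S\setminus\mathcal A$, and zero to all other tiles. Lemmas 2(i) and 3 give

$$\sum_{I\in\mathcal A}\Theta_I\le1+2^k\sum_{I\in\mathcal S}\ln(2^k|I|).$$

The regret bound follows from $\mathrm{REG}(I)\le\Theta_I/\beta+\rho(|I|)$.

For the running time, use the constraints of $\mathcal Y$ to eliminate the off tiles of size one. The feasible set becomes $\{y\ge0:\sum_{e\ni p}y_e\le1\text{ for all }p\}$, in fewer than $2T^2$ variables. It lies in the unit cube and contains a cube of side $1/(2T^2)$. The objective is convex, with an explicit gradient in the interior. Its absolute value is $O(T)$, because $|\Theta_B|\le|B|$ and $\sum_ey_e|B_e|=T$ on $\mathcal Y$.

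For a convex function bounded by $M$ on a body in $\mathbb R^n$ with inner and outer radii $r$ and $R$, the ellipsoid method finds a feasible $\epsilon$-minimizer in $O(n^2\log(MR/(r\epsilon)))$ steps (Bubeck, 2015, Section 2.2). Step 1 therefore takes polynomial time. ∎

### A.4. Proof of Theorem 3

**Side lengths and running time.** If necessary, enlarge each side to a power of two. The added sites are never visited, and they form at most $k$ boxes of size at most $2^kT$. Adding these boxes to $\mathcal S$ changes $\phi(\mathcal S)\ge\sqrt T$ by a constant factor. The analysis below uses only that each site is visited at most once.

There are $O(\log^kT)$ shapes and $O(\log\log T)$ values of $L$, and each path has length $O(\log T)$. Untouched vertices have $Z_v=1$ and need not be stored. This gives the stated running time.

**The potential.** Let $\Phi_L=\sum_a\eta_{a,L}^{-1}\ln Z_{a,L}$, which is initially zero. In each round, exactly one leaf $B$ of each tree changes. Since $Z_{a,L}$ is affine in $W_{B,L}$, it is multiplied by $1+\eta_{a,L}q_{B,L}r_{t,B}$. Hence $\sum_L2^{L/2}\Phi_L$ increases by at most $\sum_Bw_Br_{t,B}$, which is nonpositive by the convexity of $f_t$. At the end,

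$$\sum_{L\in\mathcal L}2^{L/2}\Phi_L\le0.$$

On the other hand, $\ln Z_{a,L}\ge\ln(1-2^{-L})\ge-2^{1-L}$, and

$$\eta_{a,L}^{-1}\le2\cdot2^{\|a\|_1/2},\qquad\sum_a2^{\|a\|_1/2}\le4^k\sqrt T.\tag{6}$$

So $\Phi_L\ge-4^{k+1}2^{-L}\sqrt T$ for every $L$. Applying this lower bound to all terms but one gives

$$\Phi_L\le3\cdot4^{k+1}\,2^{-L/2}\sqrt T\qquad\text{for every }L\in\mathcal L.\tag{7}$$

**The cost of a set of leaves.** Let $\mathcal P$ consist of the dyadic pieces of all segments, and let $\mathcal F_a$ be any set of members of $\mathcal P$ of shape $a$. We claim that

$$\sum_{B\in\mathcal F_a}\ln W_{B,L}\le\ln Z_{a,L}+2^{1-L}+2^{k+1}L|\mathcal F_a|+2^kN_a(L).\tag{8}$$

If $\mathcal F_a$ is empty, this is the lower bound on $\ln Z_{a,L}$ above. Otherwise, let $N$ be the number of internal vertices that contain a member of $\mathcal F_a$. Separating the heights at $L$ gives $N\le L|\mathcal F_a|+N_a(L)$.

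Expand (3) from the root. Keep the second summand at vertices that contain a member of $\mathcal F_a$, and the first summand at every other vertex reached. At most $1+2^kN$ vertices are reached, so

$$Z_{a,L}\ge2^{-L-1-2^kN}\prod_{B\in\mathcal F_a}W_{B,L}.$$

Since $L+1\le2^kL|\mathcal F_a|$, this proves (8).

**The meta-regret.** Let $\mathcal P'\subseteq\mathcal P$ consist of the pieces of the segments in $\mathcal A$. Write $R_B=\sum_{t:p_t\in B}r_{t,B}$, and note that $|r_{t,B}|\le1$.

If $|B|<4L$, then $R_B\le|B|\le2\sqrt{L|B|}$. Otherwise $\eta_{a,L}=\sqrt{L/|B|}$, and the inequality $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$ gives

$$R_B\le\eta_{a,L}^{-1}\ln W_{B,L}+\sqrt{L|B|}.$$

Let $\mathcal F_a$ consist of the members of $\mathcal P'$ that have shape $a$ and size at least $4L$. Divide (8) by $\eta_{a,L}$, sum over $a$, and use (6) and (7):

$$\sum_{B\in\mathcal P'}R_B=O\Big(\sqrt L\,\phi(\mathcal P')+2^{-L/2}\sqrt T+\sum_a2^{\|a\|_1/2}N_a(L)\Big).\tag{9}$$

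For a box $B$ of shape $b$, we have

$$2^{\|a\|_1/2-\|(a-b)_+\|_1}=\sqrt{|B|}\,2^{-\|a-b\|_1/2}.$$

Proposition 2, together with $\min\{1,z\}\le z^{1/4}$ and $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$, therefore gives

$$\sum_a2^{\|a\|_1/2}N_a(L)\le k\,2^{-L/4}\sum_{B\in\mathcal P}\sqrt{|B|}\sum_a2^{-\|a-b\|_1/4}\le k\,12^k\,2^{-L/4}\phi(\mathcal P).$$

**Choosing $L$.** By Lemma 1, $\mathrm{REG}(I)$ is at most the sum of $GD(R_B+\frac32\sqrt{|B|})$ over the pieces $B$ of $I$. Also $\phi(\mathcal P')\le7^k\phi(\mathcal A)$ and $\sqrt T\le\phi(\mathcal P)\le7^k\phi(\mathcal S)$. Thus (9) implies, for every $L\in\mathcal L$,

$$\sum_{I\in\mathcal A}\mathrm{REG}(I)=O\Big(GD\big(\sqrt L\,\phi(\mathcal A)+2^{-L/4}\phi(\mathcal S)\big)\Big).$$

Take the smallest power of two with $L\ge4\log_2(2\phi(\mathcal S)/\phi(\mathcal A))$. It belongs to $\mathcal L$ because $1\le\phi(\mathcal A)\le\phi(\mathcal S)\le T$, and it gives the stated bound. ∎

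### A.5. Proof of Theorem 4

The argument applies, on each segment, the trade-off between regret to the best action and regret to the average (Even-Dar et al., 2008).

Put $\kappa=K/K'$, $q=\lfloor\frac1{16}\sqrt{m\ln\kappa}\rfloor$ and $\delta=\frac1{15}\kappa^{-1/16}$. For large $\kappa_0$, we have $\sqrt m\le q\le m/8$ and $\delta\ge4/\kappa$. For even $m$ and an integer $0\le q\le m/8$, a sum of $m$ fair signs is at least $2q$ with probability at least $\frac1{15}e^{-16q^2/m}$ (Matoušek & Vondrák, 2008, Section 7.3). Here this probability is at least $\delta$.

The adversary visits the segments one at a time and uses losses $f_t(x)=-\xi_tx$. On each segment it considers sequences of signs, replaced by zeros once their sum reaches $2q$. Call $\sum_t\xi_tx_t$ the learner's gain on the segment. Given the history, there are two cases.

1. Some sequence reaches $2q$ and gives gain at most $q$. The adversary plays it, and the regret on the segment is at least $q$.
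2. Every sequence that reaches $2q$ gives gain more than $q$. Under fair signs the gain has mean zero, so some sequence gives gain at most $-\delta q$. The adversary plays that sequence.

Suppose the first case occurs fewer than $K'$ times. Then the total gain is at most $2K'q-K\delta q\le-K\delta q/2$. Comparing with $x=0$, the static regret is at least

$$\tfrac12K\delta q\ge\tfrac12\delta\sqrt K\sqrt T\ge\tfrac1{30}\kappa^{7/16}\sqrt T.$$

This exceeds $C\sqrt T$ when $\kappa_0$ is large, a contradiction. ∎

### A.6. Proof of Corollary 1

Exp-concavity gives $\sum_Bw_Br_{t,B}\le0$, so the potential argument of Appendix A.4 shows $\sum_a\ln Z_{a,1}\le0$. Moreover, $\ln W_{B,1}=\sum_{t:p_t\in B}\theta_{t,B}$.

Apply (8) with $L=1$ to the set $\mathcal P'$ of pieces of segments with positive regret, and sum over the $O(\log^k(2T))$ shapes. Proposition 2 and $\sum_a2^{-\|(a-b)_+\|_1}\le\prod_i(b_i+2)$ give

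$$\sum_{B\in\mathcal P'}\ \sum_{t:\,p_t\in B}\theta_{t,B}=O\Big(\log^k(2T)+\sum_{B\in\mathcal P}\log^k(2|B|)\Big).$$

A segment $I$ has $O(\log^k(2|I|))$ pieces, each with expert-regret at most $\rho(|I|)$. Finally, $\log^{2k}(2x)/x$ is decreasing on $x\ge1$ up to a constant factor, so

$$\log^{2k}(2T)=O\Big(\sum_{I\in\mathcal S}\log^{2k}(2|I|)\Big).$$

This absorbs the term $\log^k(2T)$ and the cost of any boxes added when enlarging the lattice. Dividing by $\beta$ and adding the expert-regrets completes the proof. ∎
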